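\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\begin{document}

\title{One Greedy Pass for Differentially Private Multi-Objective Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{One Greedy Pass for Private Multi-Objective Submodular Maximization}
\institute{}
\maketitle

\begin{abstract}
We revisit the bicriteria theorem of Hou et al.\ on maximizing the minimum of $d$ monotone submodular functions under a cardinality constraint $k$ with $\varepsilon$-differential privacy. The theorem is false for their algorithm: its additive error omits a factor $\ell=\lceil k\ln(d/\alpha)\rceil$, and a coverage instance shows that this factor is necessary. We give a different algorithm that makes one greedy pass, needs no binary search or noisy acceptance test, and is analyzed through a single invariant. With one element per round, it improves both the corrected error and the running time by a factor $\log m$, where $m$ is the size of the dataset. With larger rounds, the same proof yields the error originally claimed, but the running time is polynomial only for a restricted range of $k$.
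\end{abstract}

\section{Introduction}
\label{sec:intro}

Submodular functions model diminishing returns, and the greedy algorithm of Nemhauser et al.~\cite{NWF} is the basic tool for maximizing one of them. When $k$ chosen elements must serve several groups, the natural goal is to maximize $F=\min_{i}f_i$ for monotone submodular $f_1,\dots,f_d$. This is \emph{multi-objective submodular maximization} (MOSM). It is hard to approximate in general, so one accepts solutions with somewhat more than $k$ elements~\cite{Krause}.

If the objectives are computed from $m$ personal records, the solution should also satisfy differential privacy (DP). Hou et al.~\cite{Hou} introduced this problem. Their main result (Theorem~2 in~\cite{Hou}) states that, for objectives of constant sensitivity on $n$ elements, their $\varepsilon$-DP algorithm \textsc{DP-Bicriteria} returns at most $k\ln(d/\alpha)$ elements with $F(S)\ge(1-\alpha)F(OPT)-\xi$, with probability at least $1-\eta$, where
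\begin{equation}\label{eq:claimed}
  \xi=O\Big(\frac{dk\log m}{\varepsilon}\log\Big(\frac{kn\log m}{\eta}\log\frac{d}{\alpha}\Big)\Big).
\end{equation}
The proof has three layers: an approximation bound for private greedy, a two-sided analysis of a noisy acceptance test, and a binary search for $F(OPT)$. The first layer contains an error. Each of the $\ell=\lceil k\ln(d/\alpha)\rceil$ greedy steps receives a $1/\ell$ share of the privacy budget, but is analyzed as if it received all of it. Correcting this, and the acceptance threshold with it, multiplies~\eqref{eq:claimed} by $\ell$.

In this paper, we replace the three layers with one induction. The idea is that a partial solution that is on schedule for a target value $c$ is also on schedule for all smaller targets. Each round can therefore keep up with every attainable target at once, and $F(OPT)$ never has to be found. Our contributions are as follows.
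\begin{itemize}
  \item We propose \textsc{DP-OnePass}, which adds $b$ elements per round for $R=\lceil\ell/b\rceil$ rounds. It is $\varepsilon$-DP, has ratio $1-\alpha$, and has additive error
  \[
    O\Big(\frac{dkR}{\varepsilon}\log\frac{nR}{\eta}\Big).
  \]
  Taking $b=1$ proves the corrected guarantee of~\cite{Hou}, with a factor $\log m$ to spare in both error and time. Taking $R\approx\log m$ gives~\eqref{eq:claimed}. The entire proof is in Section~\ref{subsec:onepass}.

  \item As a supplement, we give a variant, \textsc{DP-TailPass}, with error $O\big(\frac{k^2\log^2d}{\varepsilon}\log\frac{n\ell}{\eta}\big)$. It attains~\eqref{eq:claimed} within the running time of~\cite{Hou} whenever $k\log^2d=O(d\log m)$.

  \item We show that both theorems of~\cite{Hou} fail for the algorithms they name, already for maximum coverage with $d=2$.
\end{itemize}
One limitation remains. We obtain~\eqref{eq:claimed} for all parameters (Corollary~\ref{cor:claimed}), and the corrected bound in polynomial time for all parameters. We do \emph{not} obtain~\eqref{eq:claimed} in polynomial time for all $k$, which would be progress on an open question of Ghazi et al.~\cite{Ghazi}.

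\section{Related Work}
\label{sec:lit}

\noindent\textbf{Multi-Objective Submodular Maximization:}
Krause et al.~\cite{Krause} truncated the objectives at a common level, ran greedy on their average, and found the level by binary search. Torrico et al.~\cite{Torrico} carried this scheme over to matroids, and Hou et al.~\cite{Hou} made it private. These are the closest works to ours. We keep their truncation and the greedy progress inequality of~\cite{NWF}. Orlin et al.~\cite{Orlin} added several elements per greedy step, as we do when $b>1$. Udwani~\cite{Udwani} and Spaeh and Miyauchi~\cite{Spaeh} obtained solutions of size $k$ when $d$ is small relative to $k$, without privacy.

\noindent\textbf{Differentially Private Submodular Optimization:}
Gupta et al.~\cite{Gupta} implemented greedy steps with the exponential mechanism, and Mitrovic et al.~\cite{Mitrovic} treated all functions of bounded sensitivity. Ghazi et al.~\cite{Ghazi} achieved error linear in $k$ under $\varepsilon$-DP for decomposable functions. For bounded sensitivity alone, they noted that the best efficient bound is $O(k^2\log n/\varepsilon)$ and asked whether it can be improved. Zadicario and Milo~\cite{Zadicario} report the same gap between efficient and inefficient algorithms under approximate DP. Liu and Talwar~\cite{Liu} gave a general way to avoid composition over many guesses, using repeated runs. Our selection rule instead redesigns the score, in the spirit of the generalized exponential mechanism~\cite{RS} and the inverse sensitivity mechanism~\cite{Asi}.

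\section{Preliminaries}
\label{sec:def}

\noindent\textbf{Multi-Objective Submodular Maximization:}
We use the model of~\cite{Hou}, with $n,m,k,d\ge2$. The ground set $V$ has $n$ elements and the dataset $D$ has $m$ records. The functions $f_1,\dots,f_d:2^V\to\mathbb{R}_{\ge0}$ depend on $D$, are monotone and submodular, vanish on $\emptyset$, and take $O(m)$ time to evaluate. The set $OPT$ maximizes $F=\min_if_i$ among sets of size at most $k$. We regard a tuple in $V^s$ as a set of at most $s$ elements, and write $x_+=\max(x,0)$.

For $\alpha\in(0,1)$, the permitted size is $\ell=\lceil k\ln(d/\alpha)\rceil$. The rounding, implicit in~\cite{Hou}, is needed: for $k=d=2$ and $\alpha=0.9$ we have $k\ln(d/\alpha)<2$, yet $F$ may vanish on all singletons.

As in~\cite{Hou}, we are given public bounds $0\le c_{\min}\le F(OPT)\le c_{\max}$ and a precision $\tau$. We assume $(c_{\max}-c_{\min})/\tau=O(m)$ when stating running times, and absorb $\tau$ into asymptotic error bounds as they do. Let $C$ be the set of \emph{levels} $c_{\min},c_{\min}+\tau,\dots$ up to $c_{\max}$. Let $c^*$ be the largest level not exceeding $F(OPT)$, so that $c^*>F(OPT)-\tau$.

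\noindent\textbf{Differential Privacy:}
Two datasets are neighbors if they differ in one record. An algorithm is $\varepsilon$-DP if passing to a neighbor multiplies the probability of any event by at most $e^\varepsilon$. Under adaptive composition, the privacy parameters add up~\cite{DR}. A quantity has \emph{sensitivity} $\delta$ if it changes by at most $\delta$ between neighbors. Maxima, minima and averages preserve this property. Every $f_i(S)$ that we evaluate is assumed to have sensitivity $\Delta$, as the proofs in~\cite{Hou} also require.

\noindent\textbf{Exponential Mechanism~\cite{MT,DR}:}
Let $u$ be a score of sensitivity $\delta$ on a finite set $\mathcal A$. The mechanism $\mathcal M_E(u,\mathcal A,\varepsilon)$ draws $\widetilde A\in\mathcal A$ with probability proportional to $\exp(\varepsilon u(\widetilde A)/2\delta)$. It is $\varepsilon$-DP, and with probability at least $1-\eta$,
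\begin{equation}\label{eq:em}
  u(\widetilde A)>\max_{A\in\mathcal A}u(A)-\frac{2\delta}{\varepsilon}\ln\frac{|\mathcal A|}{\eta}.
\end{equation}
In particular, $\mathcal M_E(F,V^k,\varepsilon)$ has ratio $1$ and error at most $\frac{2k\Delta}{\varepsilon}\ln\frac n\eta$. This well-known \emph{exhaustive baseline} takes $O(n^kmd)$ time.

\section{Algorithms}
\label{sec:alg}

\subsection{The DP-OnePass Algorithm}
\label{subsec:onepass}

\noindent\textbf{Algorithm Description:}
The \emph{deficit} of a set $S$ at $c\in\mathbb R$ is
\[
  U(S,c)=\frac1d\sum_{i=1}^d\big(c-f_i(S)\big)_+ .
\]
It has sensitivity $\Delta$ and satisfies $c-F(S)\le d\,U(S,c)$. After $t$ elements, we want the deficit to be at most $e^{-t/k}c$ plus a fixed allowance for noise. In each round of Algorithm~\ref{alg:onepass}, the \emph{margin} $g_A(c)$ measures how far a candidate $A$ is ahead of this schedule at level $c$. We score $A$ by
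\begin{equation}\label{eq:score}
  u(A)=\min_{c\in C}\,\max\Big\{g_A(c),\,-\max_{B}g_B(c)\Big\},
\end{equation}
where $B$ ranges over all candidates. In words, at each level either $A$ should be on schedule or no candidate should be.

\begin{algorithm}[t]
\caption{\textsc{DP-OnePass}}
\label{alg:onepass}
\begin{algorithmic}[1]
  \Require $V$, $D$, $f_1,\dots,f_d$, $k$, levels $C$, parameters $\varepsilon,\alpha,\eta$, round size $b\in\{1,\dots,k\}$
  \Ensure A set $S\subseteq V$ with $|S|\le\ell$
  \State $R\gets\lceil\ell/b\rceil$, \ $\sigma\gets\frac{2R\Delta}{\varepsilon}\ln\frac{nR}{\eta}$, \ $S\gets\emptyset$, \ $t\gets0$;
  \While{$t<\ell$}
    \State $s\gets\min(b,\ell-t)$;
    \State Let $g_A(c)=e^{-(t+s)/k}c+(2k-s)\sigma-U(S\cup A,c)$ for $A\in V^s$, $c\in C$;
    \State Draw $\widetilde A\gets\mathcal M_E(u,V^s,\varepsilon/R)$, with $u$ given by~\eqref{eq:score};
    \State $S\gets S\cup\widetilde A$, \ $t\gets t+s$;
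  \EndWhile
  \State \Return $S$;
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Theoretical Analysis:}
We first record two properties of the deficit. The second is the usual greedy inequality.

\begin{lemma}\label{lm:deficit}
Let $S\subseteq V$.
\emph{(i)} If $0\le\theta\le1$, then $U(S,\theta c)\le\theta\,U(S,c)$.
\emph{(ii)}~If $c\le F(OPT)$ and $1\le s\le k$, then some $A\in V^s$ has $U(S\cup A,c)\le(1-\frac sk)\,U(S,c)$.
\end{lemma}
\begin{proof}
Part (i) holds because $(\theta c-y)_+\le\theta(c-y)_+$ for $y\ge0$. For (ii), note that $c-U(\cdot,c)=\frac1d\sum_i\min(f_i,c)$ is monotone submodular and that $U(S\cup OPT,c)=0$. Add the elements of $OPT$ to $S$ in greedy order. The $k$ successive drops in $U$, padded with zeros if necessary, are nonincreasing and sum to $U(S,c)$. So the first $s$ of them sum to at least $\frac sk\,U(S,c)$. \qed
\end{proof}

Next, we show that the score~\eqref{eq:score} serves all levels at once.

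\begin{lemma}\label{lm:select}
Let the margins $g_A(c)$, for $A\in\mathcal A$ and $c\in C$, have sensitivity $\delta$. Suppose that each set $\{c\in C:g_A(c)\ge0\}$ is an initial segment of $C$, and let $\zeta\ge\frac{2\delta}{\varepsilon'}\ln\frac{|\mathcal A|}{\eta'}$. Then $\widetilde A=\mathcal M_E(u,\mathcal A,\varepsilon')$ is $\varepsilon'$-DP, and with probability at least $1-\eta'$, every $c\in C$ satisfies
\[
  \max_Bg_B(c)\ge\zeta\quad\Longrightarrow\quad g_{\widetilde A}(c)>-\zeta .
\]
\end{lemma}
\begin{proof}
The score $u$ has sensitivity $\delta$, which gives privacy. Let $A$ have the longest initial segment. At each level, either $g_A(c)\ge0$ or all margins are negative, so $u(A)\ge0$. By~\eqref{eq:em}, $u(\widetilde A)>-\zeta$ with probability at least $1-\eta'$. If $\max_Bg_B(c)\ge\zeta$, the second term in~\eqref{eq:score} is at most $-\zeta$, so the first must exceed $-\zeta$. \qed
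\end{proof}

The main theorem now follows by induction over the rounds.

\begin{theorem}\label{thm:main}
For all $\varepsilon>0$, $\alpha,\eta\in(0,1)$ and $1\le b\le k$, \textnormal{\textsc{DP-OnePass}} is $\varepsilon$-DP and returns at most $\ell$ elements. With probability at least $1-\eta$,
\[
  F(S)\ge(1-\alpha)F(OPT)-\tau-\frac{4dkR\Delta}{\varepsilon}\ln\frac{nR}{\eta},
  \qquad R=\lceil\ell/b\rceil .
\]
\end{theorem}
\begin{proof}
The margins have sensitivity $\Delta$. By Lemma~\ref{lm:deficit}(i), $g_A(\theta c)\ge\theta g_A(c)$ for $0\le\theta\le1$, so each margin is nonnegative on an initial segment of $C$. Lemma~\ref{lm:select} thus applies to every round, with $\varepsilon'=\varepsilon/R$, $\eta'=\eta/R$ and $\zeta=s\sigma$. Composition gives $\varepsilon$-DP. With probability at least $1-\eta$, the implication in the lemma holds in all $R$ rounds. On this event, we claim that
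\begin{equation}\label{eq:inv}
  U(S,c^*)\le e^{-t/k}c^*+2k\sigma
\end{equation}
throughout. Initially $U(\emptyset,c^*)=c^*$. If~\eqref{eq:inv} holds before a round, then Lemma~\ref{lm:deficit}(ii) and $1-\frac sk\le e^{-s/k}$ give a candidate $A$ with
\[
  U(S\cup A,c^*)\le e^{-(t+s)/k}c^*+(2k-2s)\sigma ,
\]
that is, $g_A(c^*)\ge s\sigma$. Hence $g_{\widetilde A}(c^*)>-s\sigma$, which is~\eqref{eq:inv} after the round.

At the end $t=\ell$ and $de^{-\ell/k}\le\alpha$, so $c^*-F(S)\le d\,U(S,c^*)\le\alpha c^*+2dk\sigma$. It remains to use $c^*>F(OPT)-\tau$. \qed
\end{proof}

A round evaluates $d$ functions on at most $n^b$ sets and tabulates the margins at $O(m)$ levels. The total time is therefore $O(Rn^bmd)$.

\begin{corollary}\label{cor:claimed}
Let $\Delta=O(1)$. Each of the following is achieved under $\varepsilon$-DP, with at most $\ell$ elements, ratio $1-\alpha$, and probability at least $1-\eta$:
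\begin{enumerate}
  \item[\textnormal{(a)}] error $O\big(\frac{dk\ell}{\varepsilon}\log\frac{n\ell}{\eta}\big)$, in time $O(nmd\ell)$;
  \item[\textnormal{(b)}] error~\eqref{eq:claimed}, in time $O(n^bmd\log m)$, where $b=\lceil\ell/\lceil\log_2m\rceil\rceil$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), take $b=1$ in Theorem~\ref{thm:main}. For (b), if $b\le k$, apply the theorem with $R\le\lceil\log_2m\rceil$. Otherwise $k<b\le\ell$, and the exhaustive baseline meets all the bounds. \qed
\end{proof}

\subsection{The DP-TailPass Algorithm}
\label{subsec:tail}

The proof of the main theorem is complete. This supplement enlarges the range in which~\eqref{eq:claimed} is attained efficiently.

\noindent\textbf{Algorithm Description:}
For $0\le t\le\ell$, let $p_t=e^{-(\ell-t)/k}$ and
\[
  G_t(S,c)=\max_{z\le c}\big(z-dp_t\,U(S,z)\big).
\]
This is a capped form of the Rockafellar--Uryasev formula~\cite{RU} for the mean of the $1/p_t$ smallest objective values. Put
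\[
  w_t=\min\big(1,\sqrt{dp_t}\big),\qquad
  W=\sum_{t=1}^{\ell}w_t,\qquad
  \sigma_t=\frac{2w_tW\Delta}{\varepsilon}\ln\frac{n\ell}{\eta},\qquad
  \beta_t=2\sum_{j=1}^{t}\sigma_j .
\]
Starting from $S=\emptyset$, round $t=1,\dots,\ell$ adds the element $\mathcal M_E(u,V,\varepsilon w_t/W)$. Here $u$ is the score~\eqref{eq:score} for the margins
\[
  g_v(c)=G_t(S\cup\{v\},c)-(1-\alpha)c+\beta_{t-1}+\sigma_t .
\]

\noindent\textbf{Theoretical Analysis:}
The argument parallels that of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:tail}
\textnormal{\textsc{DP-TailPass}} is $\varepsilon$-DP and returns at most $\ell$ elements. With probability at least $1-\eta$,
\[
  F(S)\ge(1-\alpha)F(OPT)-\tau-\frac{4\Delta\,(1+2k+k\ln d)^2}{\varepsilon}\ln\frac{n\ell}{\eta}.
\]
\end{theorem}
\begin{proof}
By definition, $G_t$ has sensitivity $dp_t\Delta$. It also has sensitivity $\Delta$, since replacing $z$ by $z-\Delta$ on a neighboring dataset does not increase $U$. So the margins have sensitivity $w_t^2\Delta$. Replacing $z$ by $\theta z$ in the maximum and using Lemma~\ref{lm:deficit}(i) gives $g_v(\theta c)\ge\theta g_v(c)$. Lemma~\ref{lm:select} therefore applies with $\eta'=\eta/\ell$ and $\zeta=\sigma_t$, and the budgets sum to $\varepsilon$.

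When all rounds succeed, we claim that $G_t(S,c^*)\ge(1-\alpha)c^*-\beta_t$ after round $t$. For $t=0$, take $z=c^*$ and use $dp_0\le\alpha$. For the step, apply Lemma~\ref{lm:deficit}(ii) with $s=1$ at the maximizer $z\le c^*$ of $G_{t-1}(S,c^*)$. Since $p_t(1-\frac1k)\le p_{t-1}$, some $v$ has $G_t(S\cup\{v\},c^*)\ge G_{t-1}(S,c^*)$, and so $g_v(c^*)\ge\sigma_t$. The selected element then has margin above $-\sigma_t$, which is the claim.

Finally, $G_\ell(S,c^*)\le F(S)$ because $p_\ell=1$. Moreover, $\beta_\ell=\frac{4W^2\Delta}{\varepsilon}\ln\frac{n\ell}{\eta}$ and
$W\le1+\int_0^\infty\min\big(1,\sqrt d\,e^{-x/2k}\big)\,dx=1+2k+k\ln d$. \qed
\end{proof}

The maximum in $G_t$ is attained at the smaller of $c$ and the $\lceil1/p_t\rceil$-th smallest objective value, or at $c$ if $1/p_t>d$. Hence the running time is $O(nmd\ell)$. For $\Delta=O(1)$, the error is within~\eqref{eq:claimed} whenever $k\log^2d=O(d\log m)$.

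\section{A Counterexample for Maximum Coverage}
\label{sec:counter}

In this section, we show that the original bounds cannot be proved for the original algorithms.

\noindent\textbf{Setup:}
Both algorithms of~\cite{Hou} call \textsc{DP-Greedy}. This routine repeatedly draws a new element by the exponential mechanism, scored by marginal gain, and divides its budget equally among the draws. Let $\varepsilon_1\le\varepsilon$.
\begin{itemize}
  \item \textsc{DP-Bicriteria} sets $\gamma=\lceil\log_2\frac{c_{\max}-c_{\min}}{\tau}\rceil$ and makes at most $\gamma+1$ calls on functions $\frac1d\sum_i\min(f_i,c)$, each with $\ell$ draws and budget $\varepsilon_1/\gamma$. It returns one of the resulting sets, or $\emptyset$.
  \item \textsc{DP-MultiGreedy} makes one call per objective, with $\lfloor k/d\rfloor$ draws and budget $\varepsilon_1/d$. It returns the union, padded if it has fewer than $k$ elements. Theorem~1 in~\cite{Hou} claims ratio $1-e^{-\lfloor k/d\rfloor/k}$ and error $O(\frac{dk}{\varepsilon}\log\frac{nk}{\eta})$.
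\end{itemize}
Take $d=2$, $\varepsilon=1$, $\alpha=\eta=\frac12$, and a large even $k$. Set $n=k^6$, $m=k^3$, $c_{\min}=0$, $c_{\max}=m$ and $\tau=1$. A record is an element of $V$ or a blank. Both $f_1(S)$ and $f_2(S)$ count the records lying in $S$, so $\Delta=1$. Fix $K\subset V$ with $|K|=k$. Let $D$ contain $h$ copies of each element of $K$, and blanks otherwise. Then $F(OPT)=kh$, while $F(S)=0$ if $S$ misses $K$.

\noindent\textbf{Results:}
The additive error of both algorithms is at least quadratic in $k$.

\begin{proposition}
For suitable $h$, each algorithm returns a set with $F(S)=0$ with probability $1-o(1)$ as $k\to\infty$. At the claimed ratios, \textnormal{\textsc{DP-Bicriteria}} has error $\Omega(k^2\log^2k)$ rather than $O(k\log^2k)$, and \textnormal{\textsc{DP-MultiGreedy}} has error $\Omega(k^2\log k)$ rather than $O(k\log k)$.
\end{proposition}
\begin{proof}
Suppose that each draw has budget at most $\varepsilon_0$, and let $h=\lfloor\ln n/\varepsilon_0\rfloor$. Blanking at most $h$ records makes the marginal gain of a given element zero. So every score lies in $[0,h\delta]$, where $\delta$ is the sensitivity bound used by the mechanism. All sampling weights then lie in $[1,\sqrt n]$, and a draw returns any given element with probability at most $\sqrt n/(n-\ell)\le2/k^3$.

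For \textsc{DP-Bicriteria}, take $\varepsilon_0=1/(\gamma\ell)$. Then $h=\Theta(k\log^2k)$, and $kh\le m$ for large $k$. There are $O(k\log k)$ draws, so one of them hits $K$ with probability $O(\log k/k)$. Otherwise $F(S)=0$, whatever the acceptance test decides, and the error is $kh/2$.

For \textsc{DP-MultiGreedy}, take $\varepsilon_0=1/k$, so that $h=\Theta(k\log k)$. One of its $k$ initial draws hits $K$ or repeats an earlier draw with probability at most $k\cdot2k\cdot2/k^3$. Otherwise no padding occurs, $F(S)=0$, and the error is $(1-e^{-1/2})kh$. \qed
\end{proof}

Thus the factor $\ell$ is exactly what~\eqref{eq:claimed} lacks on this instance. The bound for \textsc{DP-MultiGreedy} can be corrected directly. By~\eqref{eq:em}, with probability at least $1-\eta$, each initial draw is within $\sigma'=\frac{4k\Delta}{\varepsilon_1}\ln\frac{nk}{\eta}$ of the best marginal gain. By Lemma~\ref{lm:deficit}(ii) for $f_j$ alone, each draw for $f_j$ then multiplies $(F(OPT)-f_j(S))_+$ by at most $1-\frac1k$ and adds at most $\sigma'$. So the claimed ratio holds with error $\lfloor k/d\rfloor\sigma'$. For $\varepsilon_1=\Theta(\varepsilon)$, this is the claimed error when $k=O(d^2)$.

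\section{Conclusion}
\label{sec:conclusion}

In this paper, we proved a bicriteria guarantee for private MOSM from one invariant, using a selection rule that does not need to know the optimal value. It strengthens the corrected theorem of~\cite{Hou} and, at a cost in running time, recovers the error bound stated there.

Whether~\eqref{eq:claimed} is achievable in polynomial time for all $k$ remains open. With $f_1=f_2$ and $\alpha=2/e$ we have $\ell=k$. Such an algorithm would therefore give a constant-factor approximation for a single function of bounded sensitivity with error nearly linear in $k$, where the bound recorded in~\cite{Ghazi} is quadratic.

\end{document}
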